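\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newcommand{\E}{{\bf E}}
\newcommand{\Prob}{{\bf P}}
\newcommand{\K}{{\cal K}}
\newcommand{\A}{{\cal A}}
\newcommand{\one}{{\bf 1}}
\newcommand{\tr}{\mathop{\rm tr}}
\newcommand{\pt}[1]{\par\medskip\noindent{\bf #1}\ }
\newcommand{\fin}{\hfill$\Box$\par}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
{\bf ADAPTIVE SIGNAL DENOISING IN WEIGHTED NORMS:\\
the exact minimax risk on approximation classes\\ and the limits of adaptation.}

\vspace{4mm}
{\sc Abstract.}
\end{center}

A signal is observed in noise on a uniform grid. The loss is quadratic, with a Jacobi weight (exponents above $-1/2$) multiplied by a measurable factor. The factor is bounded below, is bounded near the boundary, and satisfies a condition slightly stronger than square integrability.

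For Gaussian noise we find the exact asymptotic minimax risk of every infinite-dimensional class that is closed under decreasing the errors of best polynomial approximation and satisfies a uniform Dini condition. One estimator comes within any prescribed factor larger than one of this risk on all these classes. It needs only independent centered errors with a common unknown variance and uniformly integrable squares.

The factor one is attained on a large subfamily, but not on all the classes at once, even for Jacobi weights. Counterexamples show that the Dini condition is needed and that the integrability condition is nearly optimal.

\section{Introduction. Statement of problem}

We observe
\begin{equation}\label{model}
\xi_i=f(x_i)+\sigma\epsilon_i,\qquad x_i=\frac{2i-n-1}{n-1},\qquad i=1,\dots,n.
\end{equation}
The signal $f$ on $[-1,1]$, the level $\sigma>0$ and the laws of the errors are unknown. Accuracy is measured by $\|g\|^2=\int_{-1}^1g^2\gamma\,dx$, where the known weight $\gamma$ may be unbounded.

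Ostrovsky and Sirota \cite{OS} study this problem, mainly for $\gamma=(1-x)^\alpha(1+x)^\beta$ with $\alpha,\beta\in(-1/2,0]$. Their Theorem 1, given with a sketch of proof, asserts that a projection estimator with a data-driven degree is minimax on regular classes up to an unspecified constant. They assume stretched exponential tails of the errors, two-sided doubling of the approximation error of $f$, and an optimal degree of order $o(\sqrt n)$.

{\bf We compute the minimax risk with its constant, replace the unspecified factor by any number above one, and show that one itself is out of reach for the whole family of classes.} No doubling of the approximation error, smoothness of the weight or exponential moment is assumed.

Exact constants go back to Pinsker \cite{Pi}. In Gaussian white noise, sharp adaptation by blocks is due to Efromovich and Pinsker \cite{EP1}. Cavalier and Tsybakov \cite{CT} showed that penalized blockwise Stein shrinkage mimics the best monotone filter, is sharp on monotone ellipsoids and is nearly sharp on tail classes; see also \cite{BD,GT}. In regression, sharp adaptation is known for ordinary Sobolev balls, including heteroscedastic errors \cite{EP2,GP}. The paper \cite{GP} treats integer smoothness and non-Gaussian errors with four moments. Rates for Jacobi least squares are given in \cite{BDK}, and rates for degenerate designs in \cite{APS}.

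These results do not cover the present problem. The errors of the empirical coefficients are correlated, and their normalized covariance matrices need not have bounded spectrum. The signals may be unbounded at $\pm1$, where the grid resolves polynomials only up to degree $\sqrt n$. The coarseness of the grid there also causes the failure of universal exact adaptation in Theorem 3(b).

\section{Notations and definitions}

\pt{1. The weight.} Let $J(x)=(1-x)^\alpha(1+x)^\beta$ with $\alpha,\beta>-1/2$. We assume that $\gamma=Jh$, where $h$ is measurable, $\inf h>0$, $h$ is bounded in neighborhoods of $\pm1$, and
\begin{equation}\label{W}
\psi(T):=\int_{\{h>T\}}h^2\,dx=o(1/\log T),\qquad T\to\infty.
\end{equation}
For example, (\ref{W}) holds if $h\in L^p$ for some $p>2$. Put
$$
\chi(x)=\sqrt{1-x^2},\qquad d\omega=\frac{dx}{\pi\chi},\qquad
\kappa=\int\gamma\,d\omega,\qquad v=v_n=\frac{2\sigma^2\kappa}{n}.
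$$

\pt{2. The noise.} The errors are independent, and
\begin{equation}\label{N}
\E\epsilon_i=0,\qquad \E\epsilon_i^2=1,\qquad \E\epsilon_i^2\one\{|\epsilon_i|>t\}\le u(t)
\end{equation}
for an unknown function $u$ with $u(t)\to0$ as $t\to\infty$. For identically distributed errors the last condition is automatic.

\pt{3. The classes.} Let $\phi_k$, $\deg\phi_k=k-1$, be the orthonormal polynomials of $\gamma$. For $f=\sum_{k\ge1}c_k\phi_k$ put $\rho_f(N)=\sum_{k>N}c_k^2$, $N\ge0$. We call a class $\K\subset L^2(\gamma)$
\begin{itemize}
\item {\it solid} if $f\in\K$ and $\rho_g\le\rho_f$ imply $g\in\K$;
\item {\it admissible} if it is bounded and $\sum_{N\ge1}\sqrt{\rho_f(N)/N}$ converges uniformly on $\K$;
\item {\it regular} if it is solid, admissible, and not contained in a space of polynomials of bounded degree.
\end{itemize}
Convexity is not required. Members of an admissible class have continuous versions on $(-1,1)$ (Lemma 2), and these are used in (\ref{model}). At $\pm1$ polynomials take their usual values, and other signals may be given any values.

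Here are two examples. For a sequence $r(N)\downarrow0$ let $\A(r)=\{f:\rho_f\le r\}$. This class is regular exactly when $r>0$ and the Dini condition
\begin{equation}\label{D}
\sum_{N\ge1}\sqrt{r(N)/N}<\infty
\end{equation}
holds. This includes the bounds $N^{-2s}L(N)$, with $s>1/2$ and $L$ slowly varying, considered in \cite{OS}. A modular ball $\{\sum w_kc_k^2\le Q\}$ with positive nondecreasing $w_k$ is regular if $\sum1/w_k<\infty$, by the Cauchy--Schwarz inequality over dyadic blocks.

\pt{4. The risks.} Let
$$
A_n^*(\K)=\inf_{\tilde f}\sup_{f\in\K}\E\|\tilde f-f\|^2
$$
be the minimax risk for {\it Gaussian} errors; the estimator may depend on $\K$ and $\sigma$. Let $\check\rho_f$ be the greatest convex minorant of the sequence $\rho_f$. Define
\begin{equation}\label{R}
s_k=\check\rho_f(k-1)-\check\rho_f(k),\qquad
R_n(f)=\sum_{k\ge1}\frac{vs_k}{v+s_k},\qquad R_n(\K)=\sup_{f\in\K}R_n(f).
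\end{equation}

\section{Adaptive signal estimation}

Fix $\delta\in(0,1]$ and let $n$ be large. The estimator depends only on $\gamma$, $\delta$ and the data.

\pt{1. Noise level.} Reserve the $2\lfloor\sqrt n\rfloor$ nodes of even index that are closest to $0$, and split them into pairs $(i,i')$. Let $\hat\sigma^2$ be the average over the pairs of $\min\{(\xi_i-\xi_{i'})^2/2,\log n\}$.

Discard the reserved nodes and the nodes $\pm1$. The others are the {\it working nodes}. Sums over $i$ without limits run over them. Let $I_i$ be the set of points of $[-1,1]$ whose nearest working node is $x_i$. With $\Delta=2/(n-1)$ we have $\Delta\le|I_i|\le2\Delta$.

\pt{2. Coefficients.} Put $N_0=0$, $N_j=\lfloor(1+\delta)(N_{j-1}+1)\rfloor$ and $B_j=\{N_{j-1}+1,\dots,N_j\}$. Then $|B_j|\ge\delta N_j/2$. For a block $B=B_j$ with $N=N_j\le\sqrt n$ set
$$
a_i=\Big(\int_{I_i}\phi_k\gamma\,dx\Big)_{k\in B},\qquad \hat V=\frac{2\hat\sigma^2\kappa|B|}{n}.
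$$
Let $\nu=\min\{1,(2\alpha+1)/4,(2\beta+1)/4\}$, $\theta=\nu\delta^2/4000$, and
$$
U_i=\begin{cases}\theta\sqrt{\hat V},&\chi(x_i)<N^{-1/4},\\
\theta\sqrt{\hat V}/(1+\log N),&\chi(x_i)\ge N^{-1/4}.\end{cases}
$$
Write $\Pi_U$ for the projection onto the Euclidean ball of radius $U$ about the origin. The clipped empirical coefficient vector is $y=\sum_i\Pi_{U_i}(\xi_ia_i)$.

\pt{3. Shrinkage.} Estimate $c_B=(c_k)_{k\in B}$ by
\begin{equation}\label{est}
\hat c_B=\Big(1-\frac{(1+\delta)\hat V}{|y|^2}\Big)_+y,
\end{equation}
with $\hat c_B=0$ if $y=0$. On blocks with $N_j>\sqrt n$ put $\hat c_{B_j}=0$. The estimator is $\hat f_{n,\delta}=\sum_k\hat c_k\phi_k$.

Rule (\ref{est}) is the penalized Stein rule of \cite{CT}, and radial clipping is used for mean estimation in \cite{CG}. We use two clipping levels because the signal itself can be large near the boundary.

\section{Main result}

In this section the weight is as in Section 2.

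\pt{Theorem 1.} {\it Let $\K$ be admissible. There are $C$ and $n_0$, depending only on $\gamma,\delta,\K,\sigma,u$, such that for all $n\ge n_0$, all $f\in\K$ and all errors satisfying (\ref{N}),}
$$
\E\|\hat f_{n,\delta}-f\|^2\le(1+\delta)^3R_n(f)+\frac Cn.
$$

\pt{Theorem 2.} {\it For every regular class $\K$,
\begin{equation}\label{exact}
A_n^*(\K)\sim R_n(\K),\qquad n\to\infty.
\end{equation}
For every regular $\K$, every $\sigma>0$ and all errors satisfying (\ref{N}),}
\begin{equation}\label{adapt}
\limsup_{n\to\infty}\frac{\sup_{f\in\K}\E\|\hat f_{n,\delta}-f\|^2}{A_n^*(\K)}\le(1+\delta)^3.
\end{equation}

\pt{Corollary.} {\it There is a sequence $\delta_n\to0$, depending only on $\gamma$, such that for $\hat f_{n,\delta_n}$ the left side of (\ref{adapt}) is at most $1$ whenever
\begin{itemize}
\item the errors satisfy (\ref{N}) and $\sup_i\E|\epsilon_i|^p<\infty$ for some $p>2$;
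\item $\K$ is regular and $\sup_{f\in\K}\rho_f(N)=O(N^{-1}\log^{-b}N)$ for some $b>2$;
\item $nR_n(\K)\ge\log\log n$ for large $n$.
\end{itemize}}

\pt{Examples.} Let $s>1/2$. For the convex sequence $r(N)=Q(N+1)^{-2s}$, the supremum in (\ref{R}) is attained at $\rho_f=r$ (Lemma 1). Comparing the sum with an integral gives
$$
A_n^*(\A(r))\sim\frac{\pi/(2s+1)}{\sin(\pi/(2s+1))}\,(2sQ)^{1/(2s+1)}\,v^{2s/(2s+1)}.
$$
For $\K=\{\sum k^{2s}c_k^2\le Q\}$, both sequences in Pinsker's saddle point \cite{Pi} are nonincreasing. So $R_n(\K)$ is his linear minimax value, and
$$
A_n^*(\K)\sim\{(2s+1)Q\}^{1/(2s+1)}\Big(\frac{sv}{s+1}\Big)^{2s/(2s+1)}.
$$
The Corollary applies in both cases. For $h=1$ one has $\kappa=2^{\alpha+\beta}\pi^{-1}{\rm B}(\alpha+\frac12,\beta+\frac12)$.

\section{Limits of adaptation}

\pt{Theorem 3.} {\it Let the errors be Gaussian and let $\sigma$ be known.

(a) Let $\gamma$ be as in Section 2 with $h$ bounded. If $r\downarrow0$ violates (\ref{D}), then for every $n\ge2$ the minimax risk over the polynomials in $\A(r)$ equals $r(0)$, the risk of the zero estimator.

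(b) Let $\gamma$ be as in Section 2 with $h$ bounded. No sequence of estimators $\tilde f_n$ satisfies $\sup_\K\E\|\tilde f_n-f\|^2\sim A_n^*(\K)$ for every regular $\K$.

(c) Let $\ell(T)\to\infty$. There is a weight $\gamma=h\ge1$, equal to $1$ near $\pm1$ and with $\psi(T)\le\ell(T)/\log T$ for large $T$, for which no sequence of estimators satisfies $\sup_\K\E\|\tilde f_n-f\|^2=O(A_n^*(\K))$ for every regular $\K$.}

\medskip
Thus, for bounded $h$ and $r>0$, (\ref{adapt}) holds on every class $\A(r)$ that allows uniformly consistent estimation, and its right side cannot be lowered to $1$.

\section{Proofs}

\pt{0. Known facts.} Put $W=J\chi$ and $K_N=\sum_{k\le N}\phi_k^2$. The function $\gamma^2/W=h^2J/\chi$ is integrable. We have $K_N(x)=\sup\{p(x)^2:\deg p<N,\ \|p\|=1\}$ and $\gamma\ge cJ$. So the standard bound for the Jacobi Christoffel function \cite{Ne} gives
\begin{equation}\label{chr}
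K_N(x)\le CN\big(\sqrt{1-x}+N^{-1}\big)^{-2\alpha-1}\big(\sqrt{1+x}+N^{-1}\big)^{-2\beta-1}\le\frac{CN}{W(x)}.
\end{equation}
M\'at\'e, Nevai and Totik \cite{MNT} proved that $\int\log\gamma\,d\omega>-\infty$ implies $K_N\gamma/N\to1/(\pi\chi)$ almost everywhere. Dominated convergence, using (\ref{chr}), then gives
\begin{equation}\label{mnt}
\sum_{k\in B}\int F\phi_k^2\gamma\,dx=|B|\int F\,d\omega+o(N)
\end{equation}
for bounded measurable $F$ and for $F=\gamma$. This is uniform over sets $B\subset[1,N]$ of consecutive integers.

For polynomials $g$ of degree less than $M$ we use the classical inequalities
\begin{equation}\label{bern}
\int g'^2\chi^2J\le CM^2\int g^2J,\qquad \|g'\|_2\le CM^2\|g\|_2,\qquad \max|g|\le M\|g\|_2,
\end{equation}
where $\|\cdot\|_2$ is the norm of $L^2(dx)$.

Finally, let $X_i$ be independent centered Euclidean vectors with $|X_i|\le U$. Put $Y=|\sum X_i|$ and $\Lambda^2=\sup_{|e|=1}\sum\E\langle X_i,e\rangle^2$. By \cite[Theorem 1.1(c)]{KR} and \cite[Theorem 3.4]{Pin}, for $x>0$,
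\begin{align}
\Prob(Y\ge\E Y+x)&\le\exp\{-x^2/(2\Lambda^2+4U\E Y+3Ux)\},\label{kr}\\
\Prob(Y\ge x)&\le2\Big(\frac{{\rm e}\sum\E|X_i|^2}{xU}\Big)^{x/U}.\label{pin}
\end{align}

\pt{1. The monotone oracle.} The first part of the next lemma is the usual description of the best monotone filter, cf.\ \cite{BD}. The second follows \cite{CT}.

\pt{Lemma 1.} {\it $R_n(f)$ is the minimum of $\sum_k\{(1-\lambda_k)^2c_k^2+v\lambda_k^2\}$ over $1\ge\lambda_1\ge\lambda_2\ge\dots\ge0$. It is attained at $\lambda_k=s_k/(s_k+v)$, equals $v\sum\lambda_k$ there, and is monotone in $\rho_f$. With $S_j=|c_{B_j}|^2$ and $V_j=v|B_j|$,}
$$
\sum_j\frac{S_jV_j}{S_j+V_j}\le(1+\delta)R_n(f).
$$

{\bf Proof.} For the nondecreasing sequence $d_k=(1-\lambda_k)^2$,
$$
\sum_kd_kc_k^2=d_1\rho_f(0)+\sum_{N\ge1}(d_{N+1}-d_N)\rho_f(N)\ge\sum_kd_ks_k.
$$
For $\lambda_k=s_k/(s_k+v)$ this is an equality, because $\check\rho_f(N)=\rho_f(N)$ when $N=0$ or $s_N>s_{N+1}$. Termwise minimization proves the first assertions.

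For the last one, replace the optimal $\lambda_k$ on $B_j$ by $\bar\lambda_k=\lambda_{N_{j-1}+1}\ge\lambda_k$. The bias does not increase. Also $N_j\le(1+\delta)k$ for $k\in B_j$, so $\#\{k:\bar\lambda_k>t\}\le(1+\delta)\#\{k:\lambda_k>t\}$ for all $t>0$. Hence $\sum\bar\lambda_k^2\le(1+\delta)\sum\lambda_k^2$. It remains to use $SV/(S+V)=\min_\lambda\{(1-\lambda)^2S+\lambda^2V\}$. \fin

In particular, $R_n(f)\le\rho_f(N)+vN$ for every $N$.

\pt{2. Discretization.} Write $t_i=|a_i|$, and let $h_i$ be the mean of $h$ on $I_i$. In this step (\ref{W}) may be replaced by $h\in L^2$.

\pt{Lemma 2.} {\it Let $\K$ be admissible. The functions $f\sqrt W$, $f\in\K$, extend to a bounded equicontinuous family on $[-1,1]$ that vanishes at $\pm1$. Also $N\sup_\K\rho_f(N)\to0$. There are $\eta_n\to0$ such that for large $n$, all $N\le\sqrt n$, all sets $B\subset[1,N]$ of consecutive integers and all $f\in\K$:

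(a) $|\sum_if(x_i)a_i-c_B|\le\eta_n\sqrt{N/n}$;

(b) $t_i|f(x_i)|\le\min\{\eta_n,\ Ch_i/(\sqrt n\,\chi(x_i))\}\sqrt{N/n}$;

(c) $\sum_it_i^2\le CN/n$, and $\sum_it_i^2=2\kappa|B|/n+o(N/n)$ as $N\to\infty$, uniformly in $n\ge N^2$.}

\medskip
{\bf Proof.} Write $f=\sum_{j\ge0}g_j$, where $g_j$ collects the terms with $2^{j-1}<k\le2^j$. Since $\rho_f$ is monotone, admissibility implies that $N\rho_f(N)\to0$ and that $\sum2^{j/2}\|g_j\|$ converges, both uniformly on $\K$. By (\ref{chr}), $|g_j|\sqrt W\le C2^{j/2}\|g_j\|$. So $f\sqrt W$ is approximated, uniformly in $x$ and $f$, by $\sqrt W$ times polynomials of bounded degree and norm. This proves the first claims.

(a) Let $\bar g$ be the step function equal to $g(x_i)$ on $I_i$. The inequality $(a-b)^2\le2\big|a|a|-b|b|\big|$ shows that a polynomial $g$ satisfies
$$
(g(x)-g(x_i))^2\le4\Big|\int_{x_i}^x|gg'|\,dt\Big|.
$$
For $x\in I_i$ we have $|x-x_i|\le\Delta\le1\pm x_i$. Hence $W(x)\le CW(t)$ for $t$ between $x$ and $x_i$. If $\deg g<M$, integration and (\ref{bern}) give
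$$
\int(g-\bar g)^2W\le\frac Cn\int|gg'|J\chi\le\frac{CM}{n}\|g\|^2.
$$
Apply this to $g_j$ for $j>j_0$, and use the Lipschitz bound for $j\le j_0$:
$$
\sqrt n\,\|(f-\bar f)\sqrt W\|_2\le C(j_0)n^{-1/2}+C\sum_{j>j_0}2^{j/2}\|g_j\|.
$$
So the left side tends to zero uniformly on $\K$.

Next, if $\deg p<N$ and $\|p\|=1$, then $\int p^2\gamma^2/W\le CN$. On a compact subinterval of $(-1,1)$ this follows from $p^2\le CN$ and $h\in L^2$. Near $1$ the factor $h$ is bounded. The part where $\chi\ge1/N$ contributes at most $CN\int p^2J\le CN$. The remaining part contributes at most $CN^{2\alpha+2}N^{-2\alpha-1}$, by (\ref{chr}). The point $-1$ is symmetric.

The left side of (a) is at most the supremum of $\int(\bar f-f)p\gamma$ over these $p$. The Cauchy--Schwarz inequality now gives (a).

(b) We have $t_i\le\int_{I_i}\sqrt{K_N}\,\gamma$. On the two extreme cells $h\asymp1$, and on the others $1\pm x\asymp1\pm x_i$. Thus (\ref{chr}) gives
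\begin{equation}\label{ti}
t_i^2\le\frac{CN}{n}\int_{I_i}\frac{\gamma^2}{W},\qquad
t_i\le\frac{C\sqrt N}{n}\,\frac{h_i\sqrt{W(x_i)}}{\chi(x_i)}.
\end{equation}
It remains to show that $h_i|f\sqrt W|(x_i)/(\sqrt n\,\chi(x_i))\to0$ uniformly. Near $\pm1$, $h_i$ is bounded, $\sqrt n\,\chi(x_i)\ge1$, and $f\sqrt W$ is uniformly small. On a compact subinterval, $h_i^2\le|I_i|^{-1}\int_{I_i}h^2=o(n)$.

(c) The first bound follows from (\ref{ti}). Let $\sf A$ be the orthogonal projection in $L^2(dx)$ given by averaging over the cells. Then
$$
\sum_i\frac{t_i^2}{|I_i|}=\sum_{k\in B}\|\phi_k\gamma\|_2^2-\sum_{k\in B}\|(1-{\sf A})(\phi_k\gamma)\|_2^2.
$$
The first sum on the right is $\kappa|B|+o(N)$ by (\ref{mnt}). For $\gamma_0\in C_c^1(-1,1)$, Poincar\'e's inequality and (\ref{bern}) give $\|(1-{\sf A})(\phi_k\gamma_0)\|_2\le C(\gamma_0)N/n$. So the second sum is at most
$$
CN\int(\gamma-\gamma_0)^2/W+C(\gamma_0)N^3/n^2.
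$$
Such $\gamma_0$ are dense in $L^2(dx/W)$, so this sum is $o(N)$. Finally, the cells with $|I_i|\ne\Delta$ have total length $O(n^{-1/2})$. By (\ref{ti}) they contribute $o(N/n)$ to $\sum t_i^2$. \fin

\pt{3. The clipped coefficients.} By equicontinuity near $0$, each reserved pair satisfies $\xi_i-\xi_{i'}=\sigma(\epsilon_i-\epsilon_{i'})+o(1)$. With (\ref{N}) this gives $\E\hat\sigma^2\to\sigma^2$ uniformly. By Hoeffding's inequality,
$$
\Prob(|\hat\sigma^2-\E\hat\sigma^2|>n^{-1/8})\le2\exp(-n^{1/4}/\log^2n).
$$
Clipping gives $\|\hat f_{n,\delta}\|^2\le Cn^2\log n$ always, so this event contributes $o(1/n)$ to the risk.

The working observations are independent of $\hat\sigma$. In steps 3 and 4 we therefore condition on a value of $\hat\sigma$ outside this event, and treat it as a number equal to $\sigma+o(1)$.

Fix a block $B=B_j$ with $N=N_j\le\sqrt n$. Put
$$
z=y-c_B,\qquad S=|c_B|^2,\qquad V=v|B|\asymp N/n.
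$$
Limits as $N\to\infty$ are uniform in $n\ge N^2$, in $f\in\K$, in $\hat\sigma$ and in the laws (\ref{N}).

\pt{Lemma 3.} {\it (a) For fixed $N$ and large $n$, $\E|z|^2\le C(N)/n$.

(b) As $N\to\infty$, $\E\big||z|^2-V\big|=o(V)$ and $\sup_{|e|=1}\E\langle z,e\rangle^2=o(V)$.

(c) If $N$ is large and $S\le\delta^2V/100$, then $\E(|y|^2+S)\one\{\hat c_B\ne0\}\le CVN^{-2}$.}

\medskip
{\bf Proof.} Indices with $a_i=0$ can be ignored. Put $b_i=U_i/t_i$ and $d_i={\rm sign}(\xi_i)(|\xi_i|-b_i)_+$, so that $y=\sum(\xi_i-d_i)a_i$. Both $d_i$ and $\xi_i-d_i$ are $1$-Lipschitz functions of $\xi_i$, so their variances are at most $\sigma^2$. If $t_i|f(x_i)|\le U_i/2$, then $|d_i|\le(\sigma|\epsilon_i|-b_i/2)_+$. Since $(x-b)_+\le x^2/(4b)$,
\begin{equation}\label{bias}
|\E d_i|\le Ct_i/U_i\quad\mbox{if}\quad t_i|f(x_i)|\le U_i/2\quad\mbox{or}\quad|f(x_i)|\le C.
\end{equation}
For fixed $N$ and large $n$, the first alternative holds for every $i$ by Lemma 2(b). Lemma 2(a,c) then gives (a).

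(b) Divide the working indices into three groups:
$$
{\cal E}=\{i:\chi(x_i)<N^{-1/4}\},\qquad
{\cal H}=\{i\notin{\cal E}:h_i>2N^{1/4}\},\qquad {\cal G}=\mbox{the rest}.
$$
For large $N$ we claim that
\begin{equation}\label{three}
\sum_{\cal E}t_i^2\le CVN^{-\nu},\qquad
\sum_{\cal H}t_i^2\le CV\psi(N^{1/4}),\qquad
\sup_{|e|=1}\sum_{\cal G}\langle a_i,e\rangle^2\le CVN^{-1/2}.
\end{equation}

The cells of $\cal E$ lie in $\{1-|x|\le CN^{-1/2}\}$. So the first bound follows from the first part of (\ref{ti}).

The cells of $\cal H$ lie in a fixed compact subinterval. On them $h_i$ is at most twice the mean of $h\one\{h>N^{1/4}\}$. The second bound follows from the second part of (\ref{ti}) and Jensen's inequality.

For $i\in{\cal G}$ we have $\int_{I_i}\gamma\le Ch_iJ(x_i)/n\le CN^{1/2}/n$, because $J\le C/\chi$. With $p=\sum_Be_k\phi_k$, the inequality $\langle a_i,e\rangle^2\le\int_{I_i}\gamma\cdot\int_{I_i}p^2\gamma$ gives the third bound.

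For large $N$, (\ref{bias}) applies to every index. Indeed, Lemma 2(b) bounds $t_i|f(x_i)|$ by $o(\sqrt V)$ on $\cal E$ and by $C\sqrt{V/N}$ on $\cal G$, while $f(x_i)$ is bounded on $\cal H$. Use the triangle inequality on ${\cal E}\cup{\cal H}$ and the third bound of (\ref{three}) on $\cal G$. By (\ref{W}),
$$
\Big|\sum_ia_i\E d_i\Big|\le C\sqrt V\big\{N^{-\nu}+\psi(N^{1/4})\log N+N^{-1/4}\log N\big\}=o(\sqrt V).
$$
On $\cal G$ we have $b_i\ge cN^{1/4}/\log N$ by (\ref{three}), so $\E d_i^2\to0$ by (\ref{N}). The other two groups have $\sum t_i^2=o(V)$. Hence $\sum_it_i^2{\bf Var}\,d_i=o(V)$. Together with Lemma 2(a), this gives
\begin{equation}\label{zZ}
\E|z-Z|^2=o(V),\qquad Z=\sigma\sum_i\epsilon_ia_i.
\end{equation}

It suffices to prove (b) for $Z$. By (\ref{three}), $D:=\sup_{|e|=1}\sum_i\langle a_i,e\rangle^2=o(V)$, which is the second assertion. For the first, write
$$
|Z|^2=\sigma^2\sum_it_i^2\epsilon_i^2+\sigma^2\sum_{i\ne l}\langle a_i,a_l\rangle\epsilon_i\epsilon_l.
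$$
The second term is centered, with variance at most $2\sigma^4D\sum t_i^2=o(V^2)$. In the first, $\max t_i^2\le D$ and $\sigma^2\sum t_i^2\sim V$. Truncating $\epsilon_i^2$ at a large constant and using (\ref{N}) shows that it equals $V+o(V)$ in $L^1$.

(c) Put $x=\delta\sqrt V/10$. By (\ref{zZ}), $|\E y|\le x+o(\sqrt V)$. Let $Y_1$ and $Y_2$ be the norms of the parts of $y-\E y$ indexed by $\cal E$ and by ${\cal G}\cup{\cal H}$.

Inequality (\ref{pin}) with $U=2\theta\sqrt{\hat V}$ gives, for large $N$,
$$
\Prob(Y_1\ge x)\le2(CN^{-\nu})^{\delta/(21\theta)}\le CN^{-4}.
$$
For $Y_2$ use (\ref{kr}) with $U=2\theta\sqrt{\hat V}/(1+\log N)$. Here $\E Y_2\le(1+o(1))\sqrt V$, and $\Lambda^2=o(V/\log N)$ by (\ref{three}) and (\ref{W}). The denominator in (\ref{kr}) is eventually at most $9\theta V/\log N$. Thus
$$
\Prob(Y_2\ge\E Y_2+x)\le N^{-\delta^2/(900\theta)}\le N^{-4}.
$$
Outside these two events, $|y|\le(1+0.3\delta+o(1))\sqrt V$. Since $\sqrt{1+\delta}\ge1+0.4\delta$, we then have $\hat c_B=0$. Finally, (\ref{kr}) applied to the whole sum gives $\E|y|^4\le CV^2$. The Cauchy--Schwarz inequality proves (c). \fin

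\pt{4. Proof of Theorem 1.} Rule (\ref{est}) satisfies $|\hat c_B-y|^2\le2\hat V$. Hence
\begin{equation}\label{dom}
|\hat c_B-c_B|^2\le2|z|^2+4\hat V.
\end{equation}
We claim that there is $N_*$ such that, for $N_*\le N\le\sqrt n$,
\begin{equation}\label{block}
\E|\hat c_B-c_B|^2\le(1+\delta)^2\frac{SV}{S+V}+\frac{C}{nN}.
\end{equation}
If $S\le\delta^2V/100$, this follows from Lemma 3(c) and $S\le(1+\delta)SV/(S+V)$.

For the remaining case, take any sequence of configurations with $N\to\infty$ and $S/V\to\tau\in[\delta^2/100,\infty]$. By Lemma 3(b), in probability,
$$
|z|^2/V\to1,\qquad\langle z,c_B\rangle/\sqrt{SV}\to0,\qquad|y|^2/(S+V)\to1.
$$
Write $\hat c_B-c_B=\hat\lambda z-(1-\hat\lambda)c_B$, where $\hat\lambda$ is the factor in (\ref{est}). If $\tau<\infty$, then $\hat\lambda\to(\tau-\delta)_+/(1+\tau)$, and
$$
\frac{|\hat c_B-c_B|^2}{V}\to\frac{\tau+\min(\tau,\delta)^2}{1+\tau}\le(1+\delta)\frac{\tau}{1+\tau}.
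$$
If $\tau=\infty$, then $1-\hat\lambda=O_P(V/S)$ and the limit is $1$. By (\ref{dom}) and Lemma 3(b) these ratios are uniformly integrable, so their expectations converge too. Since $1+\delta<(1+\delta)^2$, (\ref{block}) cannot fail along such a sequence. This proves the claim.

The blocks with $N_j<N_*$ contribute $O(1/n)$, by (\ref{dom}) and Lemma 3(a). If $N_j>\sqrt n$, then $S_j\le\rho_f(N_{j-1})=o(1/N_j)$, while $V_j\ge c/N_j$. For large $n$ the loss $S_j$ on each such block is therefore at most $(1+\delta)S_jV_j/(S_j+V_j)$. Sum over the blocks, and use $\sum1/N_j<\infty$ and Lemma 1. \fin

\pt{5. The lower bound.} We use Gaussian priors, as in \cite{Pi}. Following an idea of \cite{EP2}, their local variance is matched to the local noise level. We do this by multiplying by a polynomial, which moves the degrees only a bounded distance.

\pt{Lemma 4.} {\it Let the errors be Gaussian. Fix $L\ge1$ and $\varepsilon>0$, and let $b=b_n\to\infty$ with $b=o(\sqrt n)$. For large $n$, every set $B\subset[1,Lb]$ of $b$ consecutive integers and every $\tau\ge0$, the ball
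$$
\{g\in{\rm span}(\phi_k:k\in B):\ \|g\|^2\le\tau bv\}
$$
carries a prior with Bayes risk at least $bv\{\tau/(1+\tau)-\varepsilon\}$.}

\medskip
{\bf Proof.} By rounding $\tau$ down to a finite grid, we may assume that $\tau>0$ is fixed. Fix $0<t<\tau$ and a small $\eta>0$. There is a polynomial $q$ such that $F=(q^2/\gamma-1)_+$ is bounded and
$$
|\kappa_q-\kappa|\le\eta,\qquad\int q^4d\omega\int F^2d\omega\le\eta^2,\qquad\mbox{where }\kappa_q=\int q^2d\omega.
$$
To see this, take $\gamma_0=\min(\gamma,T)\one\{|x|\le1-1/T\}$ with $T$ large, and a positive integer $a\ge\max(\alpha,\beta)$. Approximate $\sqrt{\gamma_0}\,\chi^{-2a}$ almost everywhere by uniformly bounded polynomials, and multiply them by $\chi^{2a}$. The ratios $q^2/\gamma$ are then uniformly bounded, so dominated convergence applies. We take $\eta$ so small that $t\kappa_q<\tau\kappa$.

Obtain $B'$ from $B$ by removing $\deg q$ indices at each end. By orthogonality, $q\phi_k\in{\rm span}(\phi_l:l\in B)$ for $k\in B'$. With independent standard normal $\zeta_k$, set
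$$
g=\sqrt{tv/\kappa}\ q\sum_{k\in B'}\zeta_k\phi_k.
$$
Let $\sf S$ and $\sf F$ be the nonnegative definite matrices with entries $\int q^2\phi_k\phi_l\gamma$ and $\int F\phi_k\phi_l\gamma$, for $k,l\in B'$. Bessel's inequality and (\ref{mnt}) give
$$
\tr{\sf S}=b\kappa_q+o(b),\qquad\tr{\sf S}^2\le b\int q^4d\omega+o(b),\qquad\tr{\sf F}^2\le b\int F^2d\omega+o(b).
$$
By (\ref{bern}),
$$
\Delta\sum_{i=1}^ng(x_i)^2\le\int g^2+\Delta\int|(g^2)'|+\Delta\max g^2\le\{1+C(Lb)^2/n\}\int g^2.
$$
So the information matrix for $\zeta$ from all $n$ observations is at most $t'(I+{\sf F})$, where $t'=t+o(1)$. The posterior covariance is therefore at least
$$
(1+t')^{-1}(I+{\sf F})^{-1}\succeq(1+t')^{-1}(I-{\sf F}).
$$
Since $\|g\|^2=(tv/\kappa)\zeta^T{\sf S}\zeta$, the Bayes risk is at least
$$
\frac{tv}{\kappa(1+t')}(\tr{\sf S}-\tr{\sf SF})\ge bv\,\frac{t}{1+t}\Big(1-\frac{2\eta}{\kappa}-o(1)\Big).
$$

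The variable $\|g\|^2/(bv)$ has variance $O(1/b)$, and its mean tends to $t\kappa_q/\kappa<\tau$. Thus $g$ lies in the ball with probability tending to one. For an estimator with values in the ball, the complementary event contributes $o(bv)$ to the risk, by the Cauchy--Schwarz inequality. The Bayes estimator for the prior conditioned on the ball takes values in it. So conditioning lowers the Bayes risk by at most $o(bv)$. Finally take $t$ close to $\tau$ and $\eta$ small. \fin

\pt{6. Proof of Theorem 2.} If $\rho_f(N)>0$, then $s_1,\dots,s_{N+1}>0$. Since $\K$ contains such an $f$ for each $N$, we have $nR_n(\K)\to\infty$. By Theorem 1 it is therefore enough to prove the lower bound in (\ref{exact}).

Choose $f=f_n\in\K$ with $R_n(f)\sim R_n(\K)$, and put $m=R_n(f)/v\to\infty$. From $R_n(f)\le\rho_f(N)+vN$ and Lemma 2 we get $m=o(\sqrt n)$. Fix a small $\eta>0$, and set
$$
b=\lceil\eta m\rceil,\qquad L=\lceil\eta^{-2}\rceil,\qquad M=Lb\ge m/\eta.
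$$
Take $f^\circ$ with $\rho_{f^\circ}(N)=\rho_f(N)\one\{N<M\}$. Let $s_k^\circ$ and $\lambda_k^\circ$ be its sequences from Lemma 1. They vanish for $k>M$, and $\lambda_M^\circ\le m/M\le\eta$. Using the filter $\lambda^\circ$ for $f$ shows that
$$
R_n(f)\le(1-\eta)^{-2}R_n(f^\circ).
$$

For $l=1,\dots,L$ apply Lemma 4 to the indices $(l-1)b<k\le lb$, with $\tau=s^\circ_{(l+1)b}/v$ and $\varepsilon=\eta/L$. Draw $g_l$ independently from these priors, and put $g=\sum g_l$. For $(l-1)b\le N<lb$,
$$
\rho_g(N)\le\sum_{j\ge l}b\,s^\circ_{(j+1)b}\le\sum_{k>lb}s_k^\circ\le\rho_{f^\circ}(lb)\le\rho_f(N).
$$
Since $\K$ is solid, $g\in\K$.

The blocks are orthogonal. Revealing all $g_j$ with $j\ne l$ can only lower the Bayes risk for $g_l$, and it leaves the model of Lemma 4. Hence
$$
A_n^*(\K)\ge bv\sum_{l=1}^L\lambda^\circ_{(l+1)b}-\eta bv
\ge v\sum_{k>2b}\lambda_k^\circ-\eta bv\ge R_n(f^\circ)-3bv.
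$$
Thus $\liminf A_n^*(\K)/R_n(\K)\ge(1-\eta)^2-3\eta$. Let $\eta\to0$. \fin

\pt{7. Proof of the Corollary.} The proof of Theorem 1 is uniform for $\sigma$ in compact subsets of $(0,\infty)$. For each integer $l\ge2$ apply it with
$$
\delta=1/l,\quad\sigma\in[1/l,l],\quad\E|\epsilon_i|^{2+1/l}\le l,\quad
\rho_f(N)\le l(N+3)^{-1}\log^{-2-1/l}(N+3).
$$
This gives constants $C_l$ and $n_l$. Enlarge the $n_l$ so that they increase strictly and $C_l\le l^{-1}\log\log n_l$. Put $\delta_n=1/l$ for $n_l\le n<n_{l+1}$. Each problem in the Corollary satisfies the displayed conditions for all large $l$. Its maximal risk is then at most $\{(1+1/l)^3+1/l\}R_n(\K)$. Now use (\ref{exact}). \fin

\pt{8. Proof of Theorem 3.} Let $G_M(\vartheta)=\{\sin(M\vartheta/2)/(M\sin(\vartheta/2))\}^2$ be the Fej\'er kernel scaled to height one. For $x_0=\cos\vartheta_0$ define a polynomial of degree less than $M$ by
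$$
g_{x_0,M}(\cos\vartheta)=G_M(\vartheta-\vartheta_0)+G_M(\vartheta+\vartheta_0).
$$
It satisfies $0\le g_{x_0,M}\le2$ and
$$
g_{x_0,M}(x_0)\ge1,\qquad g_{x_0,M}(x)\le C(M|x-x_0|)^{-2},\qquad\int g_{x_0,M}^2\,d\omega\le C/M.
$$
For fixed $n$, the $n\times n$ matrix $(g_{x_i,M}(x_l))$ tends to ${\rm diag}(2,1,\dots,1,2)$ as $M\to\infty$. If $h$ is bounded, then $\gamma\,dx\le CW\,d\omega\le C\,d\omega$.

\medskip
{\it (a)} Put $e_j=\sqrt{r(2^j)}$ and $\pi_j=2^{j/2}(e_j-e_{j+1})$. Failure of (\ref{D}) means that $\sum2^{j/2}e_j=\infty$, and hence $\sum\pi_j=\infty$. Consider
$$
p_i=\frac1P\sum_{j=j_0}^{j_1}\pi_j\,g_{x_i,2^j},\qquad P=\sum_{j=j_0}^{j_1}\pi_j.
$$
Then
$$
\sqrt{\rho_{p_i}(N)}\le\frac CP\sum_{2^j>N}(e_j-e_{j+1})\le\frac CP\sqrt{r(N)}.
$$
Fix $j_0$ so large that the matrix $(p_i(x_l))$ has an inverse bounded uniformly in $j_1$, and let $j_1\to\infty$. For any small $\varepsilon>0$ and any prescribed values at the $n$ nodes, we obtain an interpolating polynomial $g$ with $\rho_g\le\varepsilon^2r$.

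Let $g$ interpolate $f_0=(1-\varepsilon)\sqrt{r(0)}\,\phi_1$. The signals $\pm(f_0-g)$ belong to $\A(r)$, vanish at all nodes, and have norm at least $(1-2\varepsilon)\sqrt{r(0)}$. Every estimator has risk at least $(1-2\varepsilon)^2r(0)$ at one of them. The zero estimator has risk at most $r(0)$.

\medskip
{\it (b)} We construct a weak signal near the boundary that an exact estimator cannot ignore. We then construct a much smaller signal with the same values on the grid.

Let $N=\lfloor n^{1/3}\rfloor$ and $\eta\in(0,1]$, and fix an integer $a>\alpha+2$. Define a polynomial $p=p_{n,\eta}$ of degree less than $N$ by $p(\cos\vartheta)=A\,G_{\lfloor N/a\rfloor}(\vartheta)^a$, with $A$ chosen so that $\|p\|^2=\eta Nv$. We have
$$
\|p\|^2\ge cA^2N^{-2\alpha-2},\qquad p(x)^2\le CA^2\min\{1,(N^2(1-x))^{-2a}\}.
$$
Since $W(x)\le C(1-x)^{\alpha+1/2}$, summation over the grid gives
\begin{equation}\label{cheap}
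\sum_{i=1}^np(x_i)^2W(x_i)\le CA^2nN^{-2\alpha-3}\le Cn\|p\|^2/N\le C\eta.
\end{equation}

For fixed $n$ and large $M$, interpolate $p$ at all nodes by a combination $g$ of the $g_{x_i,M}$. The measures $Mg_{x_i,M}^2d\omega$ have bounded mass and concentrate at $x_i$. Products of two different $g_{x_i,M}$ are $O(M^{-2})$, and $W$ is continuous. Hence (\ref{cheap}) gives, for all large $M$,
\begin{equation}\label{fake}
g(x_i)=p(x_i)\ \ (1\le i\le n),\qquad\deg g<M,\qquad0<M\|g\|^2\le C\eta,
\end{equation}
with $C$ independent of $n$ and $\eta$.

Suppose that $\tilde f_n$ is asymptotically exact on every regular class $\A(r)$. Fix $\eta$, and put $n_l=2^{2^l}$ for large $l$. Let $N^{(l)}$ and $p_l$ be the corresponding $N$ and $p$. The sequence $r(k)=\sum_l\|p_l\|^2\one\{k<N^{(l)}\}$ is positive and satisfies (\ref{D}), and $p_l\in\A(r)$.

At $n=n_l$ take the filter equal to $1$ up to $N^{(l-1)}$, to $\eta/(1+\eta)$ from there up to $N^{(l)}$, and to $0$ afterwards. We have $N^{(l-1)}=o(N^{(l)})$ and $r(N^{(l)})=o(\|p_l\|^2)$. So Lemma 1 gives
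$$
R_n(\A(r))\le(1+o(1))\|p_l\|^2/(1+\eta).
$$
By exactness, Theorem 2 and the triangle inequality,
$$
(\E_{p_l}\|\tilde f_n\|^2)^{1/2}\ge\{1-(1+\eta)^{-1/2}-o(1)\}\|p_l\|.
$$
As $\|p_l\|^2\asymp\eta n^{-2/3}$, for each $\eta$ there are infinitely many $n$ with $\E_{p_{n,\eta}}\|\tilde f_n\|^2\ge n^{-3/4}$.

Now choose inductively, for $\eta=4^{-l}$, such a sample size $m_l\ge M_{l-1}^5$, starting from $M_0=2$. Then choose $g_l$ satisfying (\ref{fake}) with $M=M_l\ge m_l$. The sequence $r'(k)=\sum_l\|g_l\|^2\one\{k<M_l\}$ is positive. It satisfies (\ref{D}), because $\sum_l\sqrt{M_l}\,\|g_l\|<\infty$. At $n=m_l$,
$$
R_n(\A(r'))\le vM_{l-1}+\sum_{j\ge l}\|g_j\|^2\le Cn^{-4/5}.
$$
But $g_l\in\A(r')$ produces the same observations as $p_{n,\eta}$, and $\|g_l\|^2\le C/n$. So the risk of $\tilde f_n$ at $g_l$ is at least $(1-o(1))n^{-3/4}$. This contradicts exactness on $\A(r')$.

\medskip
{\it (c)} We build a weight with narrow spikes and apply the two-point argument of Lepski \cite{Le} and of Brown and Low \cite{BL}. For rapidly increasing numbers $H_l$, $l\ge2$, put
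$$
L_l=\log H_l,\qquad d_l=\frac{l^2}{H_l^2L_l},\qquad
\Omega_l=[2^{-l},2^{-l}+d_l],\qquad M_l=\lceil H_lL_l/l\rceil.
$$
Let $\gamma=H_l$ on $\Omega_l$ and $\gamma=1$ elsewhere. After choosing $H_l$, and before choosing $H_{l+1}$, take a polynomial $P_l$ with
$$
\deg P_l\ge l,\qquad\max|P_l|\le2,\qquad H_l\|P_l-\one_{\Omega_l}\|_2^2\le d_l/100.
$$
Let the $H_l\ge4^l$ grow so fast that
\begin{itemize}
\item $\ell(T)\ge2(l+1)^2$ for $T\ge H_l$, and $\sum_{j\ge l}j^2/L_j\le2l^2/L_l$;
\item $\sum_{j>l}H_jd_j\le d_l/1000$ and $M_ld_l\le1$;
\item $M_l>\deg P_j$ for $j<l$, and $M_l^3\ge16^lH_{l-1}$ for $l\ge3$.
\end{itemize}
For $H_{l-1}\le T<H_l$ we get $\psi(T)\le2l^2/L_l\le\ell(T)/\log T$. Also $\|P_l-\one_{\Omega_l}\|^2\le d_l/25$. Hence $\|P_l\|^2\asymp H_ld_l$ and $\|P_l\|_2^2\le1.44\,d_l$.

Let $q$ be $g_{2^{-l},M_l}$ divided by its value at $2^{-l}$. Bernstein's inequality gives $|q-1|\le CM_ld_l$ on $\Omega_l$. Integrate separately off the spikes, over the earlier spikes, over $\Omega_l$ and over the later spikes:
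$$
\|q-\one_{\Omega_l}\|^2\le C\big\{M_l^{-1}+16^lH_{l-1}M_l^{-4}+H_ld_l(M_ld_l)^2+d_l\big\}\le C/M_l.
$$
Therefore $\rho_{P_l}(M_l)\le C/M_l$.

Put $f_l=\sigma\sqrt{L_l/(n_ld_l)}\,P_l$. If $n_l\ge M_l^2$ is large enough, then at $n=n_l$
$$
\sum_{i=1}^nf_l(x_i)^2\le\sigma^2L_l,\qquad\|f_l\|^2\asymp\frac{H_lL_l}{n}\asymp\frac{lM_l}{n},\qquad\rho_{f_l}(M_l)\le\frac{CM_l}{n}.
$$
Let the $n_l$ grow so fast that $r=\sum_l\rho_{f_l}$ satisfies (\ref{D}) and $\sum_{j>l}\|f_j\|^2\le1/n_l$. Then $\A(r)$ is regular and $r(M_l)\le CM_l/n_l$.

Since $h\in L^2$, Lemma 2 applies to the linear estimator $\sum\xi_ia_i$ with $B=\{1,\dots,N\}$. For any admissible $\K$ and large $n$ it gives
\begin{equation}\label{lin}
A_n^*(\K)\le\sup_\K\rho_f(N)+CN/n,\qquad N\le\sqrt n.
\end{equation}
In particular, $A^*_{n_l}(\A(r))\le CM_l/n_l$.

Suppose that $\tilde f_n$ is optimal in order on every regular class. Then $\E_0\|\tilde f_n\|^2=O(1/n)$. Otherwise there would be increasing $m_j\ge4^j$ with $\E_0\|\tilde f_{m_j}\|^2\ge j^2/m_j$. This contradicts (\ref{lin}), with $N=j$, on the regular class $\{f:\rho_f(j)\le1/m_j\mbox{ for all }j\}$.

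At $n=n_l$, the event $E=\{\|\tilde f_n\|\ge\|f_l\|/2\}$ thus has $\Prob_0(E)\le C/(H_lL_l)$. The Cauchy--Schwarz inequality gives
$$
\Prob_{f_l}(E)^2\le\Prob_0(E)\exp\Big(\sigma^{-2}\sum_{i=1}^nf_l(x_i)^2\Big)\le C/L_l\to0.
$$
So the risk at $f_l$ is at least $(1/4-o(1))\|f_l\|^2\ge c\,l\,A^*_{n_l}(\A(r))$, a contradiction. \fin

\section{Concluding remarks}

\pt{1.} Once a class is described through $\rho_f$, the weight affects the leading term of its minimax risk only through the arcsine mean $\kappa$. The correlations between the empirical coefficients do not appear in the answer.

\pt{2.} The paper \cite{OS} does not define its regular classes. The sequence $r(N)\sim1/(N\log N)$ satisfies its doubling condition and gives an optimal degree $o(\sqrt n)$. Yet by Theorem 3(a) no estimator is uniformly consistent on $\A(r)$. So a condition such as (\ref{D}) must be part of any definition that covers these classes.

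\pt{3.} The results are asymptotic, and the constant $\theta$ has not been tuned. For non-Gaussian errors, (\ref{adapt}) compares the risk with the Gaussian minimax risk. It does not assert efficiency for each individual error law.

\end{document}
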